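# A short proof of information consistency for the functional ANOVA model with t-process errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Wang and Wu (2018) state that the functional ANOVA model with Gaussian process random effects and t-process errors is information consistent. We give a short proof. For a given kernel, it consists of averaging the divergence between two normal distributions. For an estimated kernel, we cut the sample into blocks of fixed length, so that continuity is needed only in a fixed dimension. No variational duality, auxiliary posterior, representer theorem or inverse kernel matrix is used. A short proof that the marginal likelihood has bounded scores is also included.

## 1. Introduction

Functional ANOVA models compare groups of curves, such as weather records from several regions. To describe individual curves as well as group means, Zhang et al. (2018) study the model

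$$
y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(u_{ij}(t))+\varepsilon_{ij}(t) \tag{1.1}
$$

for curve $j$ at level $i$. Here $u_{ij}$ is a covariate, $\tau_{ij}$ is a Gaussian process (GP), and $\varepsilon_{ij}$ is an independent extended t-process. Their main asymptotic result, Theorem 2, is information consistency: the Kullback–Leibler divergence between the true and predictive densities of $n$ observations on a curve has expectation $o(n)$.

When the kernel is given, results of this type go back to Kakade et al. (2005) and Seeger et al. (2008). Their argument for non-Gaussian likelihoods reduces to a finite kernel expansion, constructs an auxiliary Gaussian posterior, applies Fenchel–Legendre duality and expands the log-likelihood. Another route uses the prior mass near the truth (Barron, 1998; van der Vaart and van Zanten, 2011), and relies on the theory of Gaussian measures on function spaces.

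When the kernel is estimated, the duality argument has been adapted by Wang and Shi (2014), Wang et al. (2017) and Zhang et al. (2018); see Cao et al. (2017) for a related theorem. Zhang et al. compare the estimated and limiting $n\times n$ kernel matrices $\hat K$ and $K$, and bound $-\log|\hat K^{-1}K|$ by a constant. Consistency of the estimator does not justify this step. For example, $\hat K=(1+n^{-1/2})K$ gives the value $n\log(1+n^{-1/2})\to\infty$.

This paper avoids both duality and the comparison of $\hat K$ with $K$. Given the latent precision of the errors, the two densities are normal and their divergence is explicit. Averaging it proves the theorem for a given kernel. Fischer's determinant inequality then reduces the estimated case to dominated convergence.

Several ingredients are borrowed. Wang et al. (2017) condition on the latent scale before applying the duality argument. The quadratic bound (B.2) below is familiar from Gaussian and kernel ridge regression (Kakade et al., 2005; Zhdanov and Kalnishkan, 2013). Taking a supremum over a shrinking parameter ball is a device of Wald (1949). Our contribution is to combine these, with the reduction to blocks, into a short complete proof.

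Section 2 sets up the model, Section 3 states the results and Section 4 concludes. Proofs are given in the appendices. The whole proof of information consistency is Appendix B, which does not use the other two.

## 2. Functional ANOVA model with t-process errors

### 2.1. Error distribution

Fix one curve, drop the indices $i,j$, and subtract the mean function. At covariate values $U_n=(u_1,\dots,u_n)$, the observation vector is $Y=\boldsymbol\tau+e$. A bold symbol denotes the vector of values of a function at $U_n$. For $\nu>1$ and $b=2(\nu-1)\sigma^2$, the error has density

$$
f(e)=\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)(\pi b)^{n/2}}\left(1+\frac{\|e\|^2}{b}\right)^{-(n/2+\nu)}. \tag{2.1}
$$

Let $w$ be a gamma variable with shape $\nu$ and rate $b/2$, and put $W=wI$. Integrating over $w$ shows that (2.1) is the normal mixture

$$
e\mid W\sim N(0,W^{-1}),\qquad EW=aI,\qquad a=\frac{\nu}{(\nu-1)\sigma^2}. \tag{2.2}
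$$

In their estimation procedure, Zhang et al. (2018) also use the product of $n$ univariate densities (2.1). This satisfies (2.2) as well, with $W$ diagonal and its entries $w_1,\dots,w_n$ independent copies of $w$. Our proofs cover both versions.

### 2.2. Predictive density

Let $k_\theta$, $\theta\in\Theta\subset\mathbb R^s$, be measurable covariance kernels on $\mathcal X\subset\mathbb R^p$. Write $\mathcal H_\theta$ for the reproducing kernel Hilbert space of $k_\theta$ and $\|\cdot\|_\theta$ for its norm. Write $K_\theta(Z)$ for the kernel matrix of a finite list $Z$ of covariate values, and put $K_\theta=K_\theta(U_n)$. These matrices may be singular.

If $\tau_0$ is the true individual effect, the true and predictive densities given $U_n$ are

$$
p_0(y)=f(y-\boldsymbol\tau_0),\qquad q_\theta(y)=E f(y-\boldsymbol\tau),\quad \boldsymbol\tau\sim N(0,K_\theta). \tag{2.3}
$$

The second is denoted $p_{TP}$ by Zhang et al. (2018). By (2.2), $p_0$ and $q_\theta$ are mixtures of

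$$
N(\boldsymbol\tau_0,W^{-1})\qquad\text{and}\qquad N(0,K_\theta+W^{-1}), \tag{2.4}
$$

respectively, over the same distribution of $W$.

## 3. Asymptotic properties

The theorems are numbered as in Zhang et al. (2018).

### 3.1. Robustness

Fix $n$, $\nu$ and the covariates, and let the mean be linear in spline coefficients $B$. Estimate $B$, $\sigma^2$ and the kernel parameters by maximizing the marginal log-likelihood, with a smooth penalty that does not involve the responses. The influence function is $-\Lambda^{-1}S$, where $S$ is the score and $\Lambda$ is the expected Hessian (Hampel et al., 1986). As this formula requires, $\Lambda$ is taken to be nonsingular.

**Theorem 1.** *If the kernels are continuously differentiable in their parameters, the influence function is bounded in the responses under the model with t-process errors. Under the model with Gaussian errors it is unbounded.*

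This companion result concerns the marginal likelihood itself, equation (2.7) of Zhang et al. (2018). We make no claim about the Gaussian approximation with which they evaluate it.

### 3.2. Information consistency

As in Zhang et al. (2018), the mean function, $\nu$ and $\sigma^2$ are now known. The covariates $u_1,\dots,u_n$ are drawn independently from one distribution and are independent of $(W,e)$. We use their conditions:

**(K)** The function $k_\theta(u,v)$ is bounded, say by $\kappa$, and is continuous in $\theta$ for each $u,v$.

**(A)** $\|\tau_0\|_{\theta_0}<\infty$ and $R_n:=E\log|I+\sigma^{-2}K_{\theta_0}|=o(n)$.

Let $D[p,q]=\int p\log(p/q)$.

**Theorem 2.** *Assume (K) and (A). Then*

$$
E\,D[p_0,q_{\theta_0}]\le\frac{\nu}{2(\nu-1)}R_n+\frac12\|\tau_0\|_{\theta_0}^2=o(n). \tag{3.1}
$$

*Moreover, for every estimator $\hat\theta_n$ that converges to $\theta_0$ in probability,*

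$$
\frac1n E\,D[p_0,q_{\hat\theta_n}]\longrightarrow0\qquad\text{as } n\to\infty. \tag{3.2}
$$

The expectation in (3.2) is over the covariates and the estimator. The estimator may depend on the data in any way, and no rate of convergence is needed. The function $\tau_0$ need not belong to $\mathcal H_\theta$ for any $\theta\ne\theta_0$.

**Remark 1.** The bound in (K) is uniform in $\theta$. If it holds only near $\theta_0$, apply the theorem to the estimator reset to $\theta_0$ outside that neighbourhood. This gives $n^{-1}D[p_0,q_{\hat\theta_n}]\to0$ in probability for the original estimator. Boundedness for each $\theta$ separately is not enough (Appendix C).

**Remark 2.** In (3.2), $D$ is the divergence between the true and fitted densities. One could instead let the estimator vary with the integration variable, and consider

$$
\Delta_n=E\log\{p_0(Y)/q_{\hat\theta_n}(Y)\},
$$

with $\hat\theta_n$ computed from the same $Y$. This is no longer a divergence and may be negative. Our argument still gives $\limsup\Delta_n/n\le0$, and under (K) and (A) the inequality can be strict (Appendix C).

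## 4. Conclusion

Information consistency for model (1.1) follows from one Gaussian calculation and one determinant inequality. The proof of Theorem 2 uses the error distribution only through the mixture form (2.2) and the mean of $W$. It therefore applies, with another constant in (3.1), to other normal scale mixtures with finite mean precision, including slash and contaminated normal errors.

## Appendix A. Robustness

**Proof of Theorem 1.** For the density (2.1),

$$
\nabla\log f=-\frac{(n+2\nu)e}{b+\|e\|^2},\qquad
\frac{\partial\log f}{\partial b}=-\frac n{2b}+\frac{(n/2+\nu)\|e\|^2}{b(b+\|e\|^2)}.
$$

These functions and $\nabla^2\log f$ are bounded in $e$, locally uniformly in $b$. The product version follows by summing the case $n=1$. Hence the entries of $\nabla f$, $\nabla^2f$ and $\partial f/\partial\sigma^2$ are at most $Cf$ in absolute value. Averaging over $\boldsymbol\tau$ in (2.3) gives the same bounds with $q_\theta$ in place of $f$. So the scores for $B$ and $\sigma^2$ are bounded.

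For a kernel parameter $\theta_r$, use the heat equation

$$
\frac{\partial q_\theta}{\partial\theta_r}=\frac12\operatorname{tr}\left(\frac{\partial K_\theta}{\partial\theta_r}\nabla^2q_\theta\right).
$$

It holds for the density of $N(0,K_\theta+W^{-1})$ by direct differentiation. It may be averaged over $W$, because the second derivatives of that density are bounded by a constant times the integrable variable $|W|^{1/2}\|W\|$. Thus the score for $\theta_r$ is bounded too. Summing over the curves shows that $S$ is bounded.

With Gaussian errors, put $\Sigma=K_\theta+\sigma^2I$. A centred curve $y$ contributes $\frac12\|\Sigma^{-1}y\|^2-\frac12\operatorname{tr}\Sigma^{-1}$ to the score for $\sigma^2$. So $S$, and hence $\Lambda^{-1}S$, is unbounded. ♯

## Appendix B. Information consistency

We use three textbook facts (Cover and Thomas, 2006, Chapter 2; Horn and Johnson, 2013, Chapter 7).

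* Divergence is jointly convex: $D[Ep_W,Eq_W]\le E\,D[p_W,q_W]$.
* The log-determinant is concave on positive definite matrices.
* The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).

**Lemma 1.** *For all covariate values, all $\theta$ and all $g\in\mathcal H_\theta$,*

$$
2D[p_0,q_\theta]\le\log|I+aK_\theta|+\|g\|_\theta^2+a\|\boldsymbol\tau_0-\boldsymbol g\|^2. \tag{B.1}
$$

**Proof.** Put $K=K_\theta$ and $\Sigma=K+W^{-1}$. Twice the divergence between the normal distributions (2.4) is

$$
\log|I+WK|-\operatorname{tr}(\Sigma^{-1}K)+\boldsymbol\tau_0^\top\Sigma^{-1}\boldsymbol\tau_0.
$$

The trace is nonnegative and can be dropped. For any $z\in\mathbb R^n$, with $x=\Sigma^{-1}z$,

$$
\begin{aligned}
z^\top\Sigma^{-1}z
&=\{2x^\top\boldsymbol g-x^\top Kx\}+\{2x^\top(z-\boldsymbol g)-x^\top W^{-1}x\}\\
&\le\|g\|_\theta^2+(z-\boldsymbol g)^\top W(z-\boldsymbol g).
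\end{aligned}\tag{B.2}
$$

The two braces are bounded by expanding $\|g-\sum_lx_lk_\theta(\cdot,u_l)\|_\theta^2\ge0$ and $\|W^{1/2}(z-\boldsymbol g)-W^{-1/2}x\|^2\ge0$.

Take $z=\boldsymbol\tau_0$ and average over $W$. Since $|I+WK|=|I+K^{1/2}WK^{1/2}|$ and $EW=aI$, concavity gives $E\log|I+WK|\le\log|I+aK|$. Joint convexity now gives (B.1). ♯

**Proof of Theorem 2.** We have $1+ct\le(1+t)^c$ for $t\ge0$ and $c=a\sigma^2=\nu/(\nu-1)>1$. Applied to eigenvalues, this gives

$$
E\log|I+aK_{\theta_0}|\le\frac{\nu}{\nu-1}R_n. \tag{B.3}
$$

So (3.1) is Lemma 1 with $\theta=\theta_0$ and $g=\tau_0$.

For (3.2), fix $\eta>0$ and an integer $m\ge1$. Finite kernel expansions are dense in $\mathcal H_{\theta_0}$, and $\sup|h|\le\sqrt\kappa\,\|h\|_{\theta_0}$ on that space. We can therefore choose finitely many numbers $c_r$ and points $v_r$ such that

$$
g_\theta=\sum_r c_rk_\theta(\cdot,v_r)\qquad\text{satisfies}\qquad\sup|\tau_0-g_{\theta_0}|\le\eta.
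$$

For every $\theta$ we have $\|g_\theta\|_\theta^2\le C:=\kappa(\sum_r|c_r|)^2$. For a list $Z$ of at most $m$ covariate values, put

$$
H(\theta,Z)=\log|I+aK_\theta(Z)|+a\sum_{u\in Z}\{\tau_0(u)-g_\theta(u)\}^2.
$$

By (K), $H$ is continuous in $\theta$, and $0\le H\le M$ for a constant $M$.

Cut $U_n$ into consecutive blocks $Z_1,\dots,Z_{\lfloor n/m\rfloor}$ of length $m$ and a shorter remainder. Lemma 1 and Fischer's inequality give, for all $\theta$ simultaneously,

$$
2D[p_0,q_\theta]\le C+M+\sum_{j\le n/m}H(\theta,Z_j).
$$

Put $\theta=\hat\theta_n$. The blocks are identically distributed, so for every $\delta>0$,

$$
\frac2nE\,D[p_0,q_{\hat\theta_n}]\le\frac{C+M}{n}
+\frac1mE\sup_{\|\theta-\theta_0\|\le\delta}H(\theta,Z_1)
+\frac Mm P(\|\hat\theta_n-\theta_0\|>\delta). \tag{B.4}
$$

Let $n\to\infty$ and then $\delta\to0$. Consistency, dominated convergence and (B.3) yield

$$
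\limsup_{n\to\infty}\frac2nE\,D[p_0,q_{\hat\theta_n}]\le\frac1mEH(\theta_0,Z_1)\le\frac{\nu}{\nu-1}\frac{R_m}{m}+a\eta^2. \tag{B.5}
$$

Finally let $m\to\infty$ and $\eta\to0$. Since $D\ge0$, this proves (3.2). ♯

## Appendix C. Details for the remarks

In both examples below, the covariates are uniform on $[0,1]$, $\theta_0=0$, $k_0=0$ and $\tau_0=0$. Thus (A) holds.

**Example for Remark 1.** Let $\phi$ be continuous, equal to $1$ on $[2,3]$ and zero outside $[1,4]$. For $\theta>0$ put $k_\theta(u,v)=\exp(\theta^{-2})\phi(u/\theta)\phi(v/\theta)$. Each kernel is bounded, and $k_\theta(u,v)$ is continuous in $\theta\ge0$.

Take $\hat\theta_n=1/n$. With probability bounded away from zero, some $u_l$ lies in $[2/n,3/n]$. The $l$th marginal density of $q_{\hat\theta_n}$ is then at most $\exp(-n^2/2)$. Passing to a marginal cannot increase divergence, so $D[p_0,q_{\hat\theta_n}]\ge n^2/2-O(1)$ on this event. ♯

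**Proof of the inequality in Remark 2.** Let $\hat\theta_n$ be a function of $U_n$, $Y$ and other data $V$, where $(U_n,V)$ is independent of $(W,e)$. Write $p_0(y\mid W)$ and $q_\theta(y\mid W)$ for the densities of (2.4). Under the true model, Bayes' formula gives

$$
\frac{q_\theta(Y)}{p_0(Y)}=E\left\{\frac{q_\theta(Y\mid W)}{p_0(Y\mid W)}\,\Big|\,U_n,Y,V\right\}.
$$

Apply Jensen's inequality, and then (B.2) with $z=Y$. With $d=\boldsymbol\tau_0-\boldsymbol g$, we obtain

$$
2\log\frac{p_0(Y)}{q_\theta(Y)}\le\|g\|_\theta^2+E\{\log|I+WK_\theta|+d^\top W(d+2e)\mid U_n,Y,V\}. \tag{C.1}
$$

Here $\theta$ and $g$ may depend on $(U_n,Y,V)$.

Use (C.1) in place of Lemma 1, with $g=g_\theta$. Each block $Z$ now also carries its weights and errors, and

$$
H(\theta,Z)=\log|I+W_ZK_\theta(Z)|+\sum_{l\in Z}w_ld_l(d_l+2e_l),
$$

where $W_Z$ is the corresponding diagonal block of $W$. The full blocks are still identically distributed. Also $|H|\le F:=C'\sum_{l\in Z}w_l(1+|e_l|)$ for a constant $C'$, and $EF^2<\infty$.

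The remainder block therefore contributes $O(1/n)$. By Cauchy–Schwarz, the last term of (B.4) is replaced by $2m^{-1}\{EF^2\,P(\|\hat\theta_n-\theta_0\|>\delta)\}^{1/2}$, which tends to zero. Dominated convergence applies with envelope $F$. The last bound in (B.5) is unchanged, by concavity and $E(w_le_l)=0$. Hence $\limsup\Delta_n/n\le0$. ♯

**Example for Remark 2.** List, in order of increasing $r$, all pairs $(r,\phi)$ in which $\phi$ takes values $\pm1$ and is constant on each of $r^3$ equal cells of $[0,1]$. For the $j$th pair put $k_{1/j}(u,v)=r^{-1/2}\phi(u)\phi(v)$. Then (K) holds on $\Theta=\{0,1,1/2,\dots\}$.

With probability tending to one, the $n$ covariates occupy different cells for $r=n$. On this event let $\hat\theta_n$ select the first pair $(n,\phi)$ with $\phi(u_l)=\operatorname{sign}(Y_l)$ for all $l$. Otherwise put $\hat\theta_n=0$, for which $q_{\hat\theta_n}=p_0$. This estimator is consistent.

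On the first event use (C.1) with $g=c\phi$, where $c=E(w_1|e_1|)/a>0$. Given $U_n$, the three terms on the right have expectations at most $c^2\sqrt n$, $\log(1+a\sqrt n)$ and $-nac^2$. Therefore $\limsup\Delta_n/n\le-ac^2/2<0$. ♯
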